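# Model-Free Safety-Critical Control of Analytic Robots: A Log-Squared Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free safety-critical control designs a safe velocity for a single integrator and passes it to a robot's tracking controller. Its safety proof assumes that the tracking error vanishes exponentially, which lag, delay or gain error generally prevents. We remove this assumption for analytic robots and analytic safe velocities. We require that the robot settles when commanded to stop, and that its steady-state gain at rest differs from the identity by less than one. A controller that measures only position and knows only bounds on this class then keeps every such robot inside the safe set, provided the robot starts near rest and disturbances are small relative to the clearance. At clearance $w$, the motion is slowed by a factor $O(\log^2(1/w))$. This order is optimal: with input delay, uncertain gain and sensor error proportional to $w$, the best guaranteed speed in a corridor of half-width $w$, over all causal controllers, is $\Theta(1/\log^2(1/w))$. For robots with $C^m$ coefficients it is $w^{1/(m+1)}$, up to a logarithmic factor.

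## I. INTRODUCTION

Many robots accept velocity commands through a low-level controller that the user can neither model nor change. Molnar, Cosner, Singletary, Ubellacker and Ames [1] showed how to obtain safety through this interface. A control barrier function (CBF) [2] with rate $\alpha$ gives a safe velocity for the single integrator. If the robot tracks this velocity with an error that decays at a rate $\lambda>\alpha$, then the robot is safe.

This tracking assumption is strong. The safe velocity changes as the robot moves, so driving the error to zero normally takes a model-based feedforward term. For simpler controllers, [1] proves invariance only of an enlarged set. Relaxing the assumption is posed there as future work.

Later results keep exponential tracking [3], [4], or allow a residual error and pay for it with a margin [5], which can be computed from a simulator [6]. Singular perturbation analysis [7] needs stability only for frozen commands, but its admissible time-scale ratio shrinks linearly with the margin. Funnel-based CBFs [8] are model-free, but require a known relative degree, stable internal dynamics and output derivatives. It is therefore natural to ask how close to an obstacle, and how fast, an unknown robot can be driven safely.

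We answer this question with two contributions. First, we construct a controller that gives safety for analytic robots without any assumption on how they track time-varying commands. The robot may have arbitrarily many hidden states, unstable zeros, nonholonomic constraints and an unknown bounded delay. It must be stable at rest, have roughly the right steady-state gain, start near rest, and experience disturbances that are small relative to its clearance. The required slowdown is the squared *logarithm* of the clearance. Equivalently, apart from disturbances, the margin needed at speed $V$ is $\exp(-c/\sqrt V)$ instead of a multiple of $V$.

Second, we prove a matching limit for all causal controllers, including adaptive and learning controllers. It holds when the delay is positive, the gain is uncertain, and the sensor error is a fixed fraction of the clearance. We also show that finite smoothness changes the answer to a power law. To our knowledge, these speed laws are new.

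Several ingredients are known. Slowing a virtual reference near obstacles is the idea of reference governors [9]. Disturbance observers have been combined with CBFs [10], [11], and observers of higher order [12] and low-gain integral control [13] are established. Our approximate inverse uses the exponentially accurate iteration of analytic slow–fast theory [14], [15]. The need for about $k^2$ samples to control a polynomial of degree $k$ goes back to [16]. The resulting limits on stable approximation and extrapolation [17], [18] motivate our lower bound. The main new step is a nonlinear closed-loop estimate that is *uniform in the order of the observer*, so that the order can grow as the clearance shrinks.

Section II introduces the robot class and a polynomial predictor. Section III presents the controller, its guarantee and the speed limit. Section IV checks the assumptions for common robots, and Section V concludes.

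## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $L^1$ norm, and $(K*f)(t)=\int_0^\infty K(s)f(t-s)\,ds$. A real map is *$(R,B)$-analytic* on a set if it extends holomorphically, with norm at most $B$, to the complex $R$-neighborhood of that set. We always take $R\le1$.

### A. Safety and Safe Velocities

The safe set is $S=\{q\in\mathbb R^n:h(q)\ge0\}$, where $h$ is continuously differentiable and $\|\nabla h\|\le C_h$ on $S$. A goal $q_{\rm g}$ ranges over a convex set $Q_{\rm g}$ of diameter at most $B$.

**Assumption 1.** The safe velocity $\kappa(q,q_{\rm g})$ is $(R,B)$-analytic on $S\times Q_{\rm g}$. On this set, for some $\alpha>0$,
$$\nabla h(q)\,\kappa(q,q_{\rm g})\ge-\alpha h(q).\tag{1}$$

Smooth safety filters [19] provide such velocities. Given a desired velocity $v_{\rm d}$, put $a=\nabla h\,v_{\rm d}+\alpha h$ and $b=\|\nabla h\|^2$. For any $\beta>0$, the filter
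$$\kappa=v_{\rm d}+\frac{\beta b\,\nabla h^\top}{2\big(a+\sqrt{a^2+\beta b^2}\big)}$$
satisfies Assumption 1 if $h$ and $v_{\rm d}$ are analytic, $S$ and $Q_{\rm g}$ are compact, and $\nabla h\ne0$ where $h=0$.

### B. Robots with a Black-Box Tracking Layer

The robot and its low-level controller together obey
$$\begin{bmatrix}\dot x\\ \dot q\end{bmatrix}=F(q,\psi,\xi)+d_F,\qquad \dot\psi=g(q,\psi,\xi)+d_g,\qquad \xi(t)=\begin{bmatrix}x(t)\\ v(t-\tau)\end{bmatrix}.\tag{2}$$
Here $v\in\mathbb R^n$ is the velocity command, which is zero for $t<0$. The vector $x$ contains states that vanish at rest, such as velocities and tilt angles. The vector $\psi$ contains other coordinates, such as heading. Either may be absent. The controller measures only $y=q+\nu$, where the sensor error $\nu(t)$ is continuous.

The maps $F,g$ are locally Lipschitz. The disturbance $d=(d_F,d_g)$ is continuous in $(t,q,\psi,\xi)$ and locally Lipschitz in $(q,\psi,\xi)$. We write $\|d(t)\|$ for its supremum over states with $\|\xi\|\le1$.

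**Assumption 2.** There are constants $M,\lambda,\bar\tau>0$ and $\theta<1$ such that $0\le\tau\le\bar\tau$ and the following hold.

(i) The map $(F,g)$ is $(R,B)$-analytic on $S\times\mathbb R^{n_\psi}\times\{0\}$.

(ii) For all real $\psi$ and all real $q$ within distance $R$ of $S$, both $F$ and $g$ vanish at $\xi=0$, and
$$J:=\partial_\xi F(q,\psi,0)=\begin{bmatrix}A&A_{12}\\A_{21}&A_{22}\end{bmatrix}\quad\text{satisfies}\quad\|{\rm e}^{At}\|\le M{\rm e}^{-\lambda t},\quad t\ge0.$$

(iii) At the same points, the steady-state gain $G=A_{22}-A_{21}A^{-1}A_{12}$ satisfies $\|G-I\|\le\theta$.

Conditions (ii) and (iii) concern only the robot at rest. If $G+G^\top$ is uniformly positive definite, then (iii) holds after the command is multiplied by a small constant.

The controller has one integer parameter $\Delta\ge\max\{4,\bar\tau+1\}$. In Sections III-B and III-C, the positive constants $c,C$ and the meaning of "$\Delta$ large" depend only on $(R,B,M,\lambda,\theta,\bar\tau,\alpha)$. In particular, $c$ and $C$ do not depend on $\Delta$ or on any dimension.

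### C. Polynomial Prediction

The next lemma gives predictors of every order with the same gain bounds.

**Lemma 1.** *For each integer $k\ge1$ there is a Lipschitz kernel $K_k:\mathbb R\to\mathbb R$, supported in $[0,5\Delta^2k^2]$, such that $K_k*P=P$ for all polynomials $P$ of degree at most $k$. With $\bar K_k(s)=\int_s^\infty K_k$ for $s\ge0$,*
$$\|K_k\|_1\le1+4/\Delta,\qquad\|K_k'\|_1\le8/\Delta,\qquad\|\bar K_k\|_1\le2\Delta.\tag{3}$$

*Proof.* Let $b_L$ be the symmetric triangular probability density on $[0,L]$. It has mean $L/2$, and $\|b_L'\|_1=4/L$. Divide $[0,4k^2\Delta^2]$ into $4k^2$ cells of length $\Delta^2$, and define
$$m_i(P)=\int b_{\Delta^2}(s-i\Delta^2)P(s)\,ds,\qquad0\le i<4k^2.$$
Markov's inequality states that $\max|P'|\le(2k^2/L)\max|P|$ on an interval of length $L$. Hence $P$ varies by at most $\frac12\max|P|$ on each cell. The cell containing a maximum of $|P|$ gives $|P(0)|\le2\max_i|m_i(P)|$.

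By linear programming duality, there are weights $c_i$ with $\sum|c_i|\le2$ and $P(0)=\sum c_im_i(P)$ for all such $P$. Thus $N=\sum c_ib_{\Delta^2}(\cdot-i\Delta^2)$ satisfies $N*P=P$, $\|N\|_1\le2$ and $\|N'\|_1\le8/\Delta^2$. Set
$$K_k=b_\Delta+N-b_\Delta*N.$$
Then $K_k*P=P$. The first bound in (3) follows from $\|N-b_\Delta*N\|_1\le(\Delta/2)\|N'\|_1$. The second follows from $\|K_k'\|_1\le4/\Delta+16/\Delta^2$. The third follows from $\bar K_k=\bar b_\Delta-\bar b_\Delta*N$ and $\|\bar b_\Delta\|_1=\Delta/2$. ∎

The weights solve a linear program that contains no data about the robot.

## III. MODEL-FREE SAFETY WITHOUT EXPONENTIAL TRACKING

**Problem Statement.** *Find one causal controller $y\mapsto v$ that makes every robot satisfying Assumption 2 follow the safe motion generated by $\kappa$ without leaving $S$, while slowing that motion as little as possible.*

### A. Control Method

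We first illustrate the cost of commanding a safe velocity directly.

**Example 1 (Corridor).** Let $S_w=\{q\in\mathbb R^2:|q_2|\le w\}$ and
$$\dot q_1=v_1(t-\tau),\qquad\dot q_2=v_2(t-\tau)+\theta v_1(t-\tau),$$
with $\theta,\tau>0$. The command $v=(V,-\alpha q_2)$ satisfies (1) for both walls. Asymptotic stability requires $\alpha\tau<\pi/2$, and then $q_2\to\theta V/\alpha$. Safety therefore limits the speed to $V\le\pi w/(2\theta\tau)$.

Our controller consists of a reference generator and a linear compensator. The reference is a slowed single integrator,
$$\dot r=\sigma(t)\,\kappa(r,\bar q_{\rm g}(t)),\qquad h(r(0))>0,\qquad\delta(t)=\min\Big\{1,\frac{h(r(t))}{2C_h}\Big\}.\tag{4}$$
The quantity $\delta$ is the position error that we will tolerate.

The speed factor $\sigma$ and the filtered goal $\bar q_{\rm g}$ change through smooth steps. Let $\chi_k$ be a smooth nondecreasing step from $0$ to $1$ on $[1,2]$, convolved with the uniform densities on $[0,1/j]$ for $j=1,\dots,8k$; cf. [20, Sec. 1.3]. The derivative of the $j$th density is a measure of total mass $2j$ in absolute value. Therefore
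$$\chi_k=0\ \text{on }(-\infty,1],\qquad\chi_k=1\ \text{on }[3+\log 8k,\infty),\qquad|\chi_k^{(j)}|\le2^jj!\quad(j\le8k).\tag{5}$$

Time is divided into epochs $[t_i,t_{i+1})$. Starting from $t_0=0$ and $k_{-1}=0$, set
$$k_i=\max\Big\{\Delta,\Big\lceil\frac{k_{i-1}}2\Big\rceil,\Big\lceil2\log\frac1{\delta(t_i)}\Big\rceil\Big\},\qquad\sigma_i=\frac1{\Delta^5k_i^2},\qquad t_{i+1}=t_i+\frac{3+\log8k_i}{\sigma_i}.\tag{6}$$
During epoch $i$, put $k(t)=k_i$. The pair $(\sigma,\bar q_{\rm g})$ moves from its value at $t_i$ to $(\sigma_i,q_{\rm g}(t_i))$ along a line segment, with interpolation weight $\chi_{k_i}(\sigma_i(t-t_i))$. Its initial value is $(0,q_{\rm g}(0))$.

Finally, with $\hat e=y-r$, the command is
$$v=\dot r+u,\qquad u(t)=-\Delta^{-2}\hat e(t)+(K_{k(t)}*u)(t)-(K_{k(t)}'*\hat e)(t),\tag{7}$$
where $u=\hat e=0$ for $t<0$. For differentiable signals, the two convolutions together equal $-K_{k(t)}*(\dot y-v)$. The compensator thus extrapolates the past mismatch between actual and commanded velocity, and subtracts it.

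### B. Main Result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Delta$ be large. Apply (4)–(7) with any goal signal in $Q_{\rm g}$. Suppose that*
$$\|q(0)-r(0)\|,\ \|x(0)\|\le\Delta^{-3}\delta(0),\qquad\|d(t)\|,\ \|\nu(t)\|\le\Delta^{-3}\delta(t)\quad(t\ge0).\tag{8}$$
*Then the solution exists for all $t\ge0$, the signals $x$ and $v$ are bounded by $C\Delta^{-2}$, and*
$$\|q(t)-r(t)\|\le\delta(t),\qquad h(q(t))\ge\tfrac12h(r(t))>0.$$
*After the first epoch, with $\delta_{\min}(t)=\min_{0\le s\le t}\delta(s)$, the speed factor satisfies*
$$\sigma(t)\ge\Delta^{-5}\big(\Delta+2\log(1/\delta_{\min}(t))\big)^{-2}.$$

We derive this from a tracking theorem that also applies to references from other planners.

**Definition 1.** A *plan* consists of a smooth curve $r:\mathbb R\to S$, a locally Lipschitz tolerance $\delta:\mathbb R\to(0,1]$, and a right-continuous order $k:\mathbb R\to\{1,2,\dots\}$ whose jumps are at least $\Delta^2$ apart. The curve is constant for $t\le\Delta$, and $\delta,k$ are constant for $t\le0$. For each $t\ge0$, write
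$$k=k(t),\qquad\rho=\Delta^4k^2,\qquad W(t)=[t-6\Delta^2k^2,\ t+\Delta].$$
We require:

- (P1) $\|r^{(j)}(s)\|\le j!\,\rho^{-j}$ for $s\in W(t)$ and $1\le j\le4k$;
- (P2) $k/2\le k(s)\le2k$ for $s\in W(t)$;
- (P3) $\delta(t)\ge{\rm e}^{-k}$, and $\dot\delta(t)\ge-\delta(t)/\rho$ almost everywhere.

**Theorem 2.** *Let Assumption 2 hold, and let $\Delta$ be large. For every plan, under (8), the controller (7) yields a global solution with $\|q(t)-r(t)\|\le\delta(t)$ and $\|\xi(t)\|\le C\Delta^{-2}$ for all $t\ge0$.*

Theorem 2 is proved in Section III-C.

*Proof of Theorem 1.* We check that (4)–(6), extended constantly to $t<0$, form a plan. By (1), $\frac d{dt}h(r)\ge-\alpha\sigma h(r)$. Hence $h(r)$ stays positive and $\dot\delta\ge-\alpha\sigma\delta$.

Suppose that $\sigma\le4\sigma_i$ on epoch $i$, as is true for $i=0$. Since $k_i\ge\Delta$ is large, on this epoch
$$\log(1/\delta)\le k_i/2+4\alpha(3+\log8k_i)\le k_i.$$
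It follows from (6) that $k_i/2\le k_{i+1}\le2k_i$, and so $\sigma\le4\sigma_{i+1}$ on the next epoch. By induction, (P3) holds once $\Delta\ge4\alpha$. Epoch $i$ lasts at least $\Delta^5k_i^2$, so $W(t)$ meets only the epoch of $t$ and its neighbors. This gives (P2). Also, $r$ is constant until time $1/\sigma_0\ge\Delta$.

For (P1), fix $s$ in epoch $i$. Replace $\sigma$ and $\bar q_{\rm g}$ in (4) by their Taylor polynomials of degree $8k_i$ at $s$. This does not change $r^{(j)}(s)$ for $j\le8k_i$. By (5), on the complex disc of radius $c/\sigma_i$ about $s$, the first polynomial is bounded by $8\sigma_i$ and the second moves by at most $4cB$. For small $c$, the differential equation has a holomorphic solution on this disc that moves by at most $8cB\le R/4$. Cauchy's estimate gives
$$\|r^{(j)}(s)\|\le j!\,(\sigma_i/c)^j,\qquad1\le j\le8k_i.$$
If $s\in W(t)$, then $k(t)\le2k_i$, so (P1) follows for $\Delta\ge4/c$.

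Theorem 2 now gives $\|q-r\|\le h(r)/(2C_h)$. Along the segment from $r$ to $q$, the function $h$ decreases at rate at most $C_h$ while the segment remains in $S$. The segment therefore stays in $S$, and $h(q)\ge h(r)/2$.

Finally, (6) gives $k_j\le\Delta+2\log(1/\delta_{\min}(t))$ whenever $t_j\le t$. On epoch $i\ge1$ we have $\sigma\ge\min\{\sigma_{i-1},\sigma_i\}$, which proves the speed bound. ∎

**Remark 1.** Condition (P3) takes the place of $\lambda>\alpha$ in [1]. The CBF inequality makes the tolerance shrink more slowly than the compensator forgets past errors. Each epoch after the first adds at least $3/4$ to $\int\sigma\,dt$. For a fixed goal, $r$ therefore traverses the entire trajectory of $\dot q=\kappa(q,q_{\rm g})$.

**Remark 2.** Without disturbances, Theorem 1 needs no positive lower bound on the clearance. If disturbances and sensor errors have a fixed size $\eta\le\Delta^{-3}$, their conditions in (8) hold whenever the reference keeps $h(r)\ge2C_h\Delta^3\eta$. Thus lag, delay and gain error affect the margin only through a constant factor.

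### C. Proof of the Tracking Theorem

We first construct an almost exact feedforward for the unknown robot. It is used only in the analysis. For a function $\xi=(x,v)$ of $(s,\psi)$, define the residual
$$\mathcal E[\xi]=F(r,\psi,\xi)-\begin{bmatrix}\partial_sx+\partial_\psi x\;g(r,\psi,\xi)\\ \dot r\end{bmatrix},\qquad r=r(s).$$
Define $\xi_j=(x_j,v_j)$ by $\xi_0=0$ and $\xi_{j+1}=\xi_j-J(r,\psi)^{-1}\mathcal E[\xi_j]$. The inverse is bounded by $C$, by the Schur complement formula and the bounds $\|A^{-1}\|\le M/\lambda$ and $\|G^{-1}\|\le1/(1-\theta)$.

**Lemma 2.** *Let $\Delta$ be large, $t\ge0$, $k=k(t)$ and $\rho=\Delta^4k^2$. On $W(t)\times\mathbb R^{n_\psi}$, for $0\le j\le2k$,*
$$\|\xi_{j+1}-\xi_j\|_{C^1}\le C{\rm e}^{-2j}/\rho,\qquad\|\xi_j\|_{C^1}\le C/\rho.\tag{9}$$
*If $\psi^\circ$ solves $\dot\psi^\circ=g(r,\psi^\circ,\xi_k(s,\psi^\circ))$ on $W(t)$, then*
$$\Big\|\frac{d^{k+1}}{ds^{k+1}}\xi_k(s,\psi^\circ(s))\Big\|\le(k+1)!\,(C/\rho)^{k+2}.\tag{10}$$

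*Proof.* Fix a real point $(s_0,\psi_0)$ with $s_0\in W(t)$. The iterate $\xi_j$ is an analytic expression in $\psi$ and $r,\dots,r^{(j)}$. The quantities in (9) and (10) at this point therefore involve at most $2k+2\le4k$ derivatives of $r$. We may replace $r$ by its Taylor polynomial of degree $4k$ at $s_0$.

Consider the complex domain $D_0=\{|s-s_0|<c\rho,\ \|\psi-\psi_0\|<c\}$. By (P1), $\|r-r(s_0)\|\le2c$ and $\|\dot r\|\le4/\rho$ there. For small $c$, we also have $\|J^{-1}\|\le C$ there. Let $D_j$ be this domain with both radii multiplied by $1-j/(6k)$. The factor is at least $1/2$ for $j\le2k+1$.

Write $F=J\xi+Q(\xi)$, where $\|Q(\xi)-Q(\xi')\|\le C(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|$. The iteration becomes
$$J\xi_{j+1}=\begin{bmatrix}\partial_sx_j+\partial_\psi x_j\;g(r,\psi,\xi_j)\\ \dot r\end{bmatrix}-Q(\xi_j).$$
Let $a_j=\sup_{D_{j+1}}\|\xi_{j+1}-\xi_j\|$. Then $a_0\le C_0/\rho$ for a constant $C_0$. Suppose inductively that $\|\xi_i\|\le2C_0/\rho$ on $D_i$ for $i\le j$.

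On passing from $D_j$ to $D_{j+1}$, Cauchy's estimate costs a factor $Ck/\rho$ for $\partial_s$ and a factor $Ck$ for $\partial_\psi$. Since $g$ vanishes at $\xi=0$, we have $\|g(\xi_j)\|\le C/\rho$. Consequently, each of
$$\partial_s(x_j-x_{j-1}),\qquad\partial_\psi(x_j-x_{j-1})\,g(\xi_j),\qquad\partial_\psi x_{j-1}\,\big(g(\xi_j)-g(\xi_{j-1})\big),\qquad Q(\xi_j)-Q(\xi_{j-1})$$
is bounded by $(Ck/\rho)a_{j-1}$ on $D_{j+1}$. As $k/\rho\le\Delta^{-4}$, we obtain $a_j\le{\rm e}^{-2}a_{j-1}$. This closes the induction. Cauchy's estimate at the center gives (9).

For (10), take $\psi_0=\psi^\circ(s_0)$. The right-hand side of the equation for $\psi^\circ$ is holomorphic and bounded by $C/\rho$ on $D_k$. Its solution is therefore holomorphic and remains in $D_k$ for $|s-s_0|<c'\rho$, with a constant $c'>0$. On this disc, $\|\xi_k(s,\psi^\circ(s))\|\le C/\rho$. Cauchy's estimate gives (10). ∎

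To handle changes of order, define
$$\xi^*(s,\psi)=(x^*,v^*)=\int_0^1\xi_{k(s-s')}(s,\psi)\,ds'.$$
This function vanishes for $s\le\Delta$. It is a convex combination of iterates, and the absolute time derivatives of its weights sum to at most $2$. Use (P2), (9) and $\mathcal E[\xi_k]=J(\xi_k-\xi_{k+1})$. Whenever $[s-1,s]\subset W(t)$, they give, almost everywhere,
$$\|\xi^*\|+\|\partial_\psi\xi^*\|\le C/\rho,\qquad\|\xi^*-\xi_k\|+\|\mathcal E[\xi^*]\|\le C{\rm e}^{-k}/\rho\le C\Delta^{-4}\delta(t).\tag{11}$$
For $s\le s'$, conditions (P2) and (P3) also give
$$\delta(s)\le{\rm e}^{(s'-s)/\Delta^4}\delta(s'),\qquad\text{and}\qquad\delta(s)\le(1+C\Delta^{-2})\,\delta(s')\ \text{ if }s,s'\in W(t).\tag{12}$$

*Proof of Theorem 2.* Define the errors
$$e=q-r,\qquad(z,\tilde v)=\xi(t)-\xi^*(t,\psi(t)).$$
For $t<0$, freeze $q,\psi,x$ at their initial values and set $\nu=-e(0)$. Then $\hat e=e+\nu$ at all times, and $\tilde v=0$ for $t<\tau$.

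Suppose the solution exists on $[0,T)$. Write $[f]=\operatorname{ess\,sup}_{t<T}\|f(t)\|/\delta(t)$ and
$$X=[\tilde v]+[z]+[e]/\Delta,\qquad\varepsilon=\Delta^{-1/2}X+\Delta^{-2}.$$
We show that $X\le\Delta^{-3/2}$ implies the stronger bound $X\le C\Delta^{-2}$. Throughout, (12) is used to compare values of $\delta$.

*Step 1: Error dynamics.* Assume $X\le\Delta^{-3/2}$. Then $\|\xi\|\le C\Delta^{-3/2}$ and $\|e\|\le\Delta^{-1/2}$, so the solution lies well inside the domain of analyticity. Since $F$ and $g$ vanish at $\xi=0$, their derivatives in $q$ and $\psi$ are $O(\|\xi\|)$. Thus
$$\|\dot\psi-g(r,\psi,\xi^*)\|\le C(X+\Delta^{-3})\,\delta.\tag{13}$$
For $t>0$, differentiation gives
$$\begin{bmatrix}\dot z\\ \dot e\end{bmatrix}=F(q,\psi,\xi)-F(r,\psi,\xi^*)+\mathcal E[\xi^*]+d_F-\begin{bmatrix}\partial_\psi x^*\,(\dot\psi-g(r,\psi,\xi^*))\\0\end{bmatrix}.$$
The difference of the two values of $F$ equals $J(r,\psi)(z,\tilde v)$ up to $C\Delta^{-3/2}(\|e\|+\|z\|+\|\tilde v\|)$. By (8), (11) and (13),
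$$\begin{bmatrix}\dot z\\ \dot e\end{bmatrix}=J(r,\psi)\begin{bmatrix}z\\ \tilde v\end{bmatrix}+\omega,\qquad\|\omega\|\le C\varepsilon\delta.\tag{14}$$

Along the solution, $\|\dot J\|\le C\Delta^{-3/2}$. Choose $T_0$ with $M{\rm e}^{-\lambda T_0}\le1/4$. Freezing $A$ and applying Gronwall's inequality shows that the transition matrix of $\dot z=A(t)z$ has norm at most $1/2$ over each interval of length $T_0$. It is therefore bounded by $C{\rm e}^{-c(t-s)}$, and (14) gives
$$[z]+[\dot e]\le C([\tilde v]+\varepsilon).\tag{15}$$
Put $H=A_{21}A^{-1}$. Subtracting $H$ times the first row of (14) from the second gives
$$\dot e=G\tilde v+\frac d{dt}(Hz)+\omega_1,\qquad[\omega_1]\le C\varepsilon.\tag{16}$$
This identity also holds for $t<0$, with $\omega_1=0$.

*Step 2: Prediction error.* Write $f_\tau=f(\cdot-\tau)$. Fix $t\in[\tau,T)$, and put $k=k(t-\tau)$, $K=K_k$, $\rho=\Delta^4k^2$ and $L=5\Delta^2k^2$. We have $u_\tau=\tilde v+u^*$, where
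$$u^*(s)=v^*(s,\psi(s))-\dot r(s-\tau).$$
Evaluate (7) at $t-\tau$ and integrate by parts. At time $t$ this gives
$$\tilde v=-\Delta^{-2}e_\tau+K*(\tilde v-\dot e_\tau)+p,\qquad p=K*u^*-u^*-\Delta^{-2}\nu_\tau-K'*\nu_\tau.\tag{17}$$

Note that $[t-L-\tau-1,t]\subset W(t-\tau)$. Let $\psi^\circ$ be as in Lemma 2, with $\psi^\circ(t)=\psi(t)$. Its vector field has Lipschitz constant $C/\rho$ in $\psi$, and $L/\rho=5\Delta^{-2}$. By (11), (13) and Gronwall's inequality,
$$\|\psi-\psi^\circ\|\le CL(X+\Delta^{-3})\,\delta(t)\quad\text{on }[t-L,t].$$
By (9) and (11), on this interval $u^*$ differs from
$$u^\circ(s)=v_k(s,\psi^\circ(s))-\dot r(s-\tau)$$
by at most $C(\Delta^{-2}X+\Delta^{-4})\delta(t)$. By (10) and (P1), $u^\circ$ differs from its Taylor polynomial of degree $k$ at $t$ by at most
$$(C/\rho)(CL/\rho)^{k+1}\le C\Delta^{-4}{\rm e}^{-k}\le C\Delta^{-4}\delta(t).$$
The kernel reproduces this polynomial exactly. Using (3) and (8), we conclude that
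$$\|p(t)\|\le C(\Delta^{-2}X+\Delta^{-4})\,\delta(t)\le C\varepsilon\,\delta(t)/\Delta.\tag{18}$$

*Step 3: Command error.* By (16),
$$K*(\tilde v-\dot e_\tau)=K*\big((I-G)\tilde v\big)-K'*(Hz)-K*\omega_1+(K-K_\tau)*\dot e.$$
The first term on the right is at most $\theta(1+C/\Delta)[\tilde v]\,\delta(t)$. The other terms are at most $C\varepsilon\delta(t)$, by (3), (15) and $\|K-K_\tau\|_1\le\tau\|K'\|_1$. Hence (17) and (18) give
$$\|\tilde v(t)\|\le(\theta[\tilde v]+C\varepsilon)\,\delta(t).\tag{19}$$
Since $\theta<1$, this and (15) imply $[\tilde v]+[z]+[\dot e]\le C\varepsilon$.

*Step 4: Position error.* Put $f=\tilde v-\dot e_\tau$. Then $[f]\le C\varepsilon$, and $f=0$ for $t<\tau$. Define $\zeta=e_\tau+\bar K*f$, again with the kernel of order $k(t-\tau)$. Between changes of order, $\frac d{dt}(\bar K*f)=f-K*f$. Equation (17) therefore becomes
$$\dot\zeta=-\Delta^{-2}\zeta+\Delta^{-2}\bar K*f+p,\qquad\zeta(\tau)=e(0).$$
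By (3), $\|\bar K*f\|\le C\Delta\varepsilon\delta$. Thus the forcing is at most $C\varepsilon\delta/\Delta$. At a change of order, $\zeta$ jumps by at most $C\Delta\varepsilon\delta$, and these jumps are at least $\Delta^2$ apart.

The homogeneous equation decays at rate $\Delta^{-2}$, whereas $\delta$ decays at rate at most $\Delta^{-4}$. Variation of constants, with a geometric sum over the jumps, gives $\|\zeta\|\le C\Delta\varepsilon\delta$. Hence
$$[e]\le[e_\tau]+C[\dot e]\le C\Delta\varepsilon.$$
Together with Step 3, this gives $X\le C(\Delta^{-1/2}X+\Delta^{-2})$. For large $\Delta$, we obtain $X\le C\Delta^{-2}$.

*Step 5: Continuation.* The closed loop couples a locally Lipschitz differential equation to a linear Volterra equation with bounded kernels. Picard iteration gives a unique local solution with continuous states and a right-continuous command. By (8), $X\le\Delta^{-3/2}$ for small $T$.

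Suppose the largest such $T$ is finite. The states have limits at $T$, and these satisfy the improved bounds. Either $\tilde v(T)=0$, or (19) also holds at $T$, because its derivation uses only earlier commands and continuous signals. The solution then continues beyond $T$ with $X<\Delta^{-3/2}$, a contradiction.

Thus $X\le C\Delta^{-2}$ for all $T$. It follows that $\|e\|\le C\delta/\Delta\le\delta$ and $\|\xi\|\le C\Delta^{-2}$. ∎

### D. The Speed Limit

We now show that the squared logarithm cannot be improved. A *causal controller* is any deterministic rule for which $v$ on $[0,t]$ is determined by $y$ on $[0,t]$. We place no limit on its memory, gain or computation.

A *$\gamma$-distortion* of a robot has the same equations (2), but its position is
$$\Psi(q)=q+\varphi(a^\top q)\,b,\qquad\|a\|=1,\quad\|b\|\le1.$$
Here $\varphi$ is real on $\mathbb R$, and holomorphic with $|\varphi|\le\gamma$ on the strip $|\operatorname{Im}z|\le1$. A distortion represents a small position-dependent error in gain, such as that caused by wheel slip.

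Distortions stay within our class. Let $\gamma\le\min\{R/8,(1-\theta)/4\}$. Cauchy's estimate gives $|\varphi'|\le2\gamma$ for $|\operatorname{Im}z|\le1/2$, and $|\varphi'|\le\gamma$ on $\mathbb R$. By the contraction principle, $\Psi$ has a holomorphic inverse on the complex $R/4$-neighborhood of $S$. In the new coordinates $A$ is unchanged and $G$ becomes $D\Psi\,G$. Hence Assumption 2 holds with $(R,B,\theta)$ replaced by $(R/4,2B,(1+\theta)/2)$.

**Theorem 3.** *Fix a robot with $\tau>0$ and $d=0$, an initial rest state with position $q_0$, and $0<\eta<\gamma$. Suppose a causal controller keeps in $S$ every $\gamma$-distortion with $\|\Psi(q_0)-q_0\|\le\eta$, for every continuous sensor error bounded by $\eta$. Let $q(t)$ be the motion of the undistorted robot with $\nu=0$. If*
$$a^\top q(t+\tau)\ge\ell+\max_{0\le s\le t}a^\top q(s)$$
*for some $t\ge0$, unit vector $a$ and $\ell\in(0,1/2]$, then $S$ contains the ball about $q(t+\tau)$ of radius*
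$$\frac\eta2\Big(\frac\gamma\eta\Big)^{\sqrt\ell/4}.\tag{20}$$

*Proof.* Put $\Lambda=\frac12\log(\gamma/\eta)$ and consider the entire function
$$\varphi_0(z)=\eta\cosh(\Lambda\sqrt z)\,{\rm e}^{-\Lambda z^2}.$$
For $\operatorname{Re}z=s$ and $|\operatorname{Im}z|\le1$, we have $\sqrt{|z|}\le1+s^2/4$ and $\operatorname{Re}z^2\ge s^2-1$. Thus $|\varphi_0|\le\eta{\rm e}^{2\Lambda}=\gamma$ on the strip. For real $z\le0$, the hyperbolic cosine becomes a cosine, so $|\varphi_0(z)|\le\eta$. Finally, $\ell^2\le\sqrt\ell/2$ gives $\varphi_0(\ell)\ge(\eta/2){\rm e}^{\Lambda\sqrt\ell/2}$, which is (20).

Distort the robot by $\varphi(z)=\varphi_0(z-a^\top q(t+\tau)+\ell)$, with any $b$ in the unit ball. Then $\|\Psi(q(s))-q(s)\|\le\eta$ for $s\le t$. Choose $\nu(s)=q(s)-\Psi(q(s))$ on $[0,t]$, and keep $\nu$ constant afterwards.

The controller sees the same measurements on $[0,t]$ as for the undistorted robot, so it issues the same commands. Because of the delay, the two solutions of (2) agree on $[0,t+\tau]$. The distorted robot is therefore at $q(t+\tau)+\varphi_0(\ell)b$ at time $t+\tau$. This point must lie in $S$ for every $b$. ∎

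Consider again the corridor $S_w$ of Example 1, and a family $\mathcal F$ of robots with $q\in\mathbb R^2$ and $d=0$. Let $V(w,\eta)$ be the supremum of the speeds $V$ for which one causal controller guarantees
$$q(t)\in S_w\quad(t\ge0),\qquad\liminf_{t\to\infty}q_1(t)/t\ge V.$$
The guarantee must hold for every robot in $\mathcal F$, every initial rest state with $\|q(0)\|\le\eta$, and every sensor error bounded by $\eta$.

**Corollary 1.** *Suppose the robots in $\mathcal F$ satisfy Assumption 2 on $\mathbb R^2$ with common constants. Suppose also that, for some $\gamma>0$, $\mathcal F$ contains all $\gamma$-distortions of one robot with $\tau>0$. For each sufficiently large $\Gamma$ there are $c,C>0$ such that, for all small $w$,*
$$\frac c{\log^2(1/w)}\le V(w,w/\Gamma)\le\frac C{\log^2(1/w)}.$$

*Proof.* For the lower bound, take $\delta=w$, $k=\lceil\log(1/w)\rceil$ and $\rho=\Delta^4k^2$. Set $r(0)=0$ and
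$$\dot r(t)=\big(\rho^{-1}\chi_k(t/(2\rho)),\ 0\big).$$
By (5), this is a plan. If $\Gamma\ge\Delta^3$, Theorem 2 gives safety at speed $1/\rho$.

For the upper bound, apply Theorem 3 with $a=(1,0)$ and $\eta=w/\Gamma$. The radius (20) cannot exceed $w$, so
$$\ell\le\ell_*:=\frac{16\log^2(2\Gamma)}{\log^2(\gamma\Gamma/w)}.$$
For small $w$ we have $\ell_*<1/2$. The running maximum of $q_1$ for the undistorted robot then grows by at most $\ell_*$ in each interval of length $\tau$. Hence $V\le\ell_*/\tau$. ∎

**Remark 3.** Theorem 3 applies to every safe set, but only when the robot advances beyond its earlier positions. It does not exclude faster motion along a route that has already been learned. Corollary 1 concerns sensor errors comparable to the clearance. We do not claim that the logarithmic law is optimal for perfect sensors.

### E. Effect of Finite Smoothness

Theorem 2 tolerates state-dependent disturbances, so it extends to robots that are close to analytic ones.

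**Corollary 2.** *Let $m\ge1$ be an integer. Suppose the robots in $\mathcal F$ have fixed dimensions and $(F,g)=\mathcal M(q,\psi,\xi)\,\xi$, with $\|\mathcal M\|_{C^m}\le B$ globally. Suppose they satisfy Assumption 2 on $\mathbb R^2$, except for (i), with common constants. Suppose also that, for some $\gamma,\tau>0$, $\mathcal F$ contains all robots*
$$\dot q_1=v_1(t-\tau),\qquad\dot q_2=v_2(t-\tau)+\varphi'(q_1)v_1(t-\tau),\qquad\|\varphi\|_{C^{m+1}}\le\gamma.$$
*Then there are $\Gamma,c,C>0$ such that, for all small $w$ and all $0\le\eta\le w/\Gamma$,*
$$\frac{c\,w^{1/(m+1)}}{\log^2(1/w)}\le V(w,\eta)\le C\,w^{1/(m+1)}.$$

*Proof.* We use classical analytic smoothing; see [21]. Take a kernel whose Fourier transform is real, even, smooth, compactly supported and equal to one near zero. Convolve $\mathcal M$ with this kernel at scale $\mu$. The kernel is entire and decays rapidly in strips, so the result $\mathcal M_\mu$ is bounded by $C$ within distance $\mu$ of the real points. Its higher moments vanish, so Taylor's theorem gives $\|\mathcal M_\mu-\mathcal M\|\le C\mu^m$ at real points.

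Divide $q,\psi,x,v$ by $\mu$. The smoothed robot now satisfies Assumption 2 with $R=1$ and with constants independent of small $\mu$. Indeed, $J$ changes by $O(\mu^m)$, so (ii) and (iii) persist with $\lambda/2$ and $(1+\theta)/2$. The true robot is the smoothed one with a disturbance $\|d\|\le C\mu^m$, and the corridor has half-width $\delta=w/\mu$.

Choose $\mu=c\,w^{1/(m+1)}$ with $c$ small, and take $\Gamma=\Delta^3$. Then (8) holds. In the original units, the plan from Corollary 1 has speed $\mu/(\Delta^4\lceil\log(\mu/w)\rceil^2)$. This proves the lower bound.

For the upper bound, the displayed robots arise from $\dot q=v(t-\tau)$ through $\Psi(q)=(q_1,q_2+\varphi(q_1))$. Repeat the proof of Theorem 3 with
$$\varphi_0(z)=\pm c\,\ell^{m+1}\beta(z/\ell),$$
where $\beta$ is a smooth bump supported in $(0,2)$ with $\beta(1)=1$. For small $c$, its $C^{m+1}$ norm is at most $\gamma$. It vanishes for $z\le0$, so no sensor error is needed. We obtain $c\,\ell^{m+1}\le w$ and conclude as in Corollary 1. ∎

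## IV. APPLICATIONS TO FULLY ACTUATED, WHEELED AND FLYING ROBOTS

For a given analytic robot, Assumption 2 is checked by linearizing at rest. In each example, the velocity command may also have any bounded constant delay.

**Example 2 (Fully actuated robot).** Damping control with gravity compensation gives
$$D(q)\ddot q+C(q,\dot q)\dot q=-K_{\rm D}(\dot q-v),$$
where $D$ is the inertia matrix, $C(q,\dot q)$ is the Coriolis matrix and $K_{\rm D}$ is positive definite. With $x=\dot q$, we find $A=-D^{-1}K_{\rm D}$ and $G=I$. Assumption 2 holds if $D$ is analytic and $S$ is compact. For nonzero commands, [1] obtains only input-to-state safety with this controller. Theorem 1 keeps the robot in $S$ itself, without using the inertia or Coriolis terms.

**Example 3 (Segway in the plane).** Take the planar Segway of [1], with the parameters and gains given there. Let $q$ be its position, and let $x$ contain its velocity, pitch and pitch rate. The closed-loop dynamics are analytic near rest and independent of $q$. Linearization gives the transfer function from $v$ to $\dot q$, with rounded coefficients,
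$$\frac{126.2\,(74.3-6.58s^2)}{41.3s^3+996s^2+5994s+9191}.$$
The denominator is Hurwitz and $G\approx1.02$, so Assumption 2 holds. Because $G\ne1$, the velocity error does not vanish even for small nonzero constant commands. The zero at $s\approx3.36$ also rules out methods that require stable zero dynamics for this output.

**Example 4 (Wheeled robots and drones).** For a wheeled robot with heading $\psi$, let $q$ be a point at distance $l>0$ ahead of the axle. The low-level layer converts $v$ into forward and yaw-rate commands through $(v_{\rm s},l\omega_{\rm s})=\operatorname{Rot}(\psi)^\top v$. Suppose the body-frame dynamics are analytic, independent of $(q,\psi)$ and exponentially stable, with decoupled steady-state gains $g_1,g_2\in(0,2)$. Then
$$G=\operatorname{Rot}(\psi)\operatorname{diag}(g_1,g_2)\operatorname{Rot}(\psi)^\top,$$
and Assumption 2 holds. It likewise holds for a translation-invariant drone whose analytic closed loop is exponentially stable at hover and reproduces small constant velocity commands.

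## V. CONCLUSIONS

We showed that model-free safety does not require exponential tracking of the safe velocity. For analytic robots that start near rest, stability and an approximately correct gain at rest are enough, provided the safe velocity is analytic and disturbances are small relative to the clearance. The price is a slowdown by the squared logarithm of the clearance. Under delay, gain uncertainty and sensor error proportional to the clearance, no causal controller improves this order.

The results determine how speed scales with clearance. The constants are conservative, and the controller has not been tested on hardware. Dynamics with impacts, including legged locomotion, are outside Assumption 2. Practical tuning, hybrid dynamics and the optimal speed with much more accurate sensors remain open.
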